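# Under Log-Concave Priors, Convergently Instrumental Actions Nearly Maximize Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing power-seeking theorems give conditions, such as environmental symmetries, under which powerful actions are optimal for most goals. We prove a converse which holds in every finite Markov decision process (MDP). Draw the reward function from any log-concave prior which gives all states the same mean, and measure POWER above that mean. An action which is optimal with probability $p>1-1/e$ must keep at least a fraction $z/(z+1-p)$ of the agent's POWER, where $z=\log\frac1{1-p}-1$. For example, an action which is optimal for 90% of goals keeps over 92% of the POWER. The curve and the threshold are both best possible. Over this class of priors, we determine (up to closure) exactly which optimality probabilities can occur with which POWER ratios. Up to a vanishing error, the bound also holds on the permutation orbit of a single reward function whose values are evenly spread over many states. Finally, under any log-concave prior, if fewer than $1/e$ of goals favor breaking a rule, then penalties shrink that fraction exponentially, however many ways there are to break the rule.

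## 1 Introduction

Omohundro [2008] and Bostrom [2012] argue that agents with very different goals will agree on certain means, such as staying alive and gathering resources. The proposed means all look like forms of power. Tarsney [2025, footnote 5] suggests, without arguing the point, that this may be true of every plausible convergent instrumental goal. Must an action on which nearly all goals agree leave the agent powerful?

Turner et al. [2021] supply the language for this question. They define POWER as optimal value averaged over reward functions, and they compare it with the probability that an action is optimal. When the options following one action contain a permuted copy of the options following another, the two quantities favor the same action. They also show by example that the quantities can disagree. They point out that irregular stochasticity makes their symmetry conditions hard to meet, which leaves open how the quantities are related in a general environment.

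We determine this relationship for log-concave priors with equal mean rewards. Such priors include the uniform prior on $[0,1]^{\mathcal S}$ and centered Gaussian priors with arbitrary correlations. If more than $1-1/e\approx 63.2\%$ of goals agree on an action, then that action keeps a definite share of the agent's POWER above the mean reward. The share tends to one as agreement becomes unanimous (theorem 5.2). Our bound does not depend on the dynamics, the number of states, or the discount rate, and it cannot be improved at any point (theorem 5.4).

The same inequality gives the best guarantee in the original direction. Under these priors, any rule which costs the agent half of its POWER above the mean is broken by the optimal policies of at least 27% of goals. However, no ratio of POWER, however large, guarantees a majority.

## 2 Related work

Turner and Tadepalli [2022] extend the permutation argument of Turner et al. [2021] to retargetable decision-makers, and obtain larger majorities from multiple permutations. Krakovna and Kramár [2023] apply the argument to goals which are consistent with training. Tarsney [2025] studies orderings of decision trees by power, such as inclusion between sets of lotteries. He shows that such orderings are instrumentally convergent but leave many choices unranked. These works give sufficient conditions for power to be preferred. We start from the preference and deduce the power. Thorstad [2026] questions what counting permutations reveals about behavior; our main theorem needs no permutation invariance.

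The constant $1/e$ comes from the inequality of Grünbaum [1960] in its log-concave form [Lovász and Vempala, 2007]. Fradelizi et al. [2025] give recent extensions. Caplin and Nalebuff [1991] use this constant to show that a 64% majority cannot defeat the mean voter's favorite alternative. In their setting, each alternative has a value linear in the voter's type. An action in an MDP instead opens a *menu* of futures. The goals which prefer one menu to another need not form a convex set, and neither need their complement.

Our main tool is therefore a Brunn–Minkowski inequality for certain unions of convex sets (theorem C.1), which we believe is new. For a single set it reduces to the inequality of Prékopa [1973]. Its proof draws on two known ideas: weighted cells with prescribed masses [Aurenhammer et al., 1998], and displacement interpolation [McCann, 1997] along generalized geodesics [Ambrosio et al., 2005]. The resulting tail bound resembles the dilation inequality of Lovász and Simonovits [1993] for one symmetric convex set. Standard moment comparisons would give a weaker form of theorem 5.2 for $p$ close to one, but they give neither the curve nor the threshold.

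## 3 Sets of options describe what the agent can still do

Fix a rewardless MDP $\langle\mathcal S,\mathcal A,T\rangle$ with finitely many states and actions, and a discount rate $\gamma\in(0,1]$. Let $\Pi$ be the set of stationary deterministic policies. A reward function is a vector $\mathbf r\in\mathbb R^{\mathcal S}$.

**Definition 3.1 (Options).** An *option* is a probability vector on $\mathcal S$. Starting from a state distribution $\nu$, policy $\pi\in\Pi$ induces the option
$$\mathbf x^{\pi,\nu}:=\lim_{\gamma'\uparrow\gamma}\,(1-\gamma')\sum_{t\ge0}\gamma'^{\,t}\,\mathbb P(s_t=\cdot\mid s_0\sim\nu,\pi).$$
The options *after action $a$* are $K(s,a):=\{\mathbf x^{\pi,T(s,a)}\mid\pi\in\Pi\}$, and $K(s):=\bigcup_aK(s,a)$. The *value* of a set of options $K$ is $h_K(\mathbf r):=\sup_{\mathbf x\in K}\mathbf x^\top\mathbf r$. Sets of options are always non-empty.

When $\gamma=1$, the limit exists and is a recurrent state distribution [Puterman, 1994].

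**Definition 3.2 (Optimal actions).** Action $a$ is *at least as good as* $a'$ at $s$ when $h_{K(s,a)}(\mathbf r)\ge h_{K(s,a')}(\mathbf r)$. It is *optimal* when this holds for every $a'$.

For $\gamma<1$ this is the usual notion. For $\gamma=1$ it asks for optimal average reward. It then includes every action which is optimal at all discount rates near one, so our lower bounds on POWER also apply to that stricter notion.

We will follow one case study, with $\gamma=1$. At state $\star$, the action `stop` leads to a terminal state $\varnothing$. The action `go` leads to one of $N$ rooms, uniformly at random. In each room the agent chooses between two terminal states which belong to that room alone. For $N\ge2$, no option after `go` is a permutation of the option after `stop`, so there is no symmetry between the actions to exploit.

## 4 Net POWER measures the value of being able to choose

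**Definition 4.1 (Priors).** A prior $\mathcal D$ over reward functions is *log-concave* if it has a density $e^{-V}$ on some affine subspace, where $V$ is convex and may equal $+\infty$. It is *unbiased* if every state has the same finite expected reward $m$.

Independent uniform, Gaussian, or exponential rewards are log-concave. So are rewards which are linear in state features, when the feature weights are log-concave.

In our notation, the POWER of Turner et al. [2021] is $\mathrm{POWER}_{\mathcal D}(s,\gamma)=\mathbb E[h_{K(s)}(\mathbf r)]$. They assume bounded support to make this finite, and log-concavity also suffices. Under an unbiased prior, an agent with no choices still earns $m$ on average. Subtracting $m$ makes ratios of POWER independent of the zero point of reward.

**Definition 4.2 (Net POWER).** For an unbiased prior and a set of options $K$,
$$\mathrm{Pow}(K):=\mathbb E[h_K(\mathbf r)]-m\ \ge 0.$$
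The net POWER of a state is $\mathrm{Pow}(s):=\mathrm{Pow}(K(s))$. The net POWER *kept by action $a$* is $\mathrm{Pow}(s,a):=\mathbb E_{s'\sim T(s,a)}[\mathrm{Pow}(s')]$.

Action $a$ seeks more POWER than $a'$, in the sense of Turner et al., exactly when $\mathrm{Pow}(s,a)\ge\mathrm{Pow}(s,a')$.

**Lemma 4.3 (Net POWER after an action).** For an unbiased prior, $\mathrm{Pow}(K(s,a))=\gamma\,\mathrm{Pow}(s,a)$.

Give the case study independent exponential rewards with mean one. Then $\mathrm{Pow}(\star,\texttt{stop})=0$ and $\mathrm{Pow}(\star,\texttt{go})=\frac12$. As $N\to\infty$, the value of `go` concentrates at $\frac32$. Therefore `go` is optimal with probability tending to $1-e^{-3/2}\approx0.78$, while $\mathrm{Pow}(\star)\to\frac12+e^{-3/2}$. The popular action keeps about 69% of the net POWER. Could an equally popular action keep less in some other environment?

## 5 Agreement among goals certifies power

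One might expect the answer to be yes. Optimality probability counts the dissenting goals but ignores how much they stand to gain, and a large environment may offer each of them a different opportunity. Nevertheless, the case study is already the worst case.

**Definition 5.1 (Guaranteed share).** For $\kappa\in(0,1)$ and $1-\kappa<p<1$, let
$$\rho_\kappa(p):=\frac{\log\frac{\kappa}{1-p}}{\log\frac{\kappa}{1-p}+1-p}.$$
Set $\rho_\kappa(p):=0$ for $p\le1-\kappa$, and $\rho_\kappa(1):=1$. Write $\rho:=\rho_{1/e}$.

The function $\rho$ is continuous, and strictly increasing on $[1-1/e,1]$. Some values, rounded down:

| $p$ | 0.65 | 0.70 | 0.80 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|---|---|
| $\rho(p)$ | 0.124 | 0.404 | 0.752 | 0.928 | 0.975 | 0.997 |

**Theorem 5.2 (Widely preferred options are powerful).** Let $\mathcal D$ be log-concave and unbiased, let $L$ and $K$ be any sets of options, and let $c\in\mathbb R$. If
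$$p:=\mathbb P\big(h_L(\mathbf r)\ge h_K(\mathbf r)+c\big)>1-\frac1e,$$
then
$$\mathrm{Pow}(L)\ \ge\ \rho(p)\,\mathrm{Pow}(K)+c.$$
If $\mathcal D$ is log-concave but biased, the same holds with $m:=\inf_{\mathbf x\in K}\mathbb E[\mathbf x^\top\mathbf r]$ subtracted in both $\mathrm{Pow}(L)$ and $\mathrm{Pow}(K)$.

**Corollary 5.3 (Convergently instrumental actions nearly maximize POWER).** Consider any finite MDP, any $\gamma\in(0,1]$, and any unbiased log-concave prior.

1. If $a$ is optimal at $s$ with probability $p$, then $\gamma\,\mathrm{Pow}(s,a)\ge\rho(p)\,\mathrm{Pow}(s)$.
2. If $a$ is at least as good as $a'$ at $s$ with probability $p$, then $\mathrm{Pow}(s,a)\ge\rho(p)\,\mathrm{Pow}(s,a')$.

In the case study, $\rho(1-e^{-3/2})=\frac12\big/(\frac12+e^{-3/2})$, so item 1 becomes an equality as $N\to\infty$.

The margin $c$ in theorem 5.2 is passed on in full. Suppose that acquiring a resource raises optimal value by at least $c$ for 99% of goals. If $c$ exceeds 0.3% of the agent's net POWER, then the resource strictly increases POWER, whatever it does for the remaining goals.

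To see why the theorem holds, sort the strongly dissenting goals by the option they want. We pair each class with a convex set of goals which do not much mind that option. Averaging a class with its partner produces mildly dissenting goals. The partners can be chosen so that the averaged classes do not overlap, and so their probabilities add. Thus strong dissent forces a larger amount of mild dissent. When dissent is rare, little of it can be strong.

### 5.1 Nothing else links optimality probability to POWER

**Theorem 5.4 (The exact tradeoff).** Fix $\gamma\in(0,1]$. Range over finite MDPs, unbiased log-concave priors, states $s$, and actions $a,a'$ which keep positive net POWER. Let $p$ be the probability that $a$ is at least as good as $a'$, and let $\lambda:=\mathrm{Pow}(s,a)/\mathrm{Pow}(s,a')$. Within $(0,1)\times(0,\infty)$, the closure of the set of resulting pairs $(p,\lambda)$ is
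$$\{(p,\lambda)\mid \rho(p)\le\lambda\ \text{ and }\ \rho(1-p)\le1/\lambda\}.$$
Every such pair is approached with independent mean-one exponential rewards, using actions which lead to disjoint parts of the environment.

In particular, a probability between $1/e$ and $1-1/e$ is compatible with any ratio of POWER, in the limit. The detour example of Turner et al. [2021, appendix B] shows that the two quantities can disagree. Theorem 5.4 says how far the disagreement can go.

Now let $L\subseteq K$ consist of the options which obey some rule, such as permitting shutdown.

**Corollary 5.5 (Rules which cost POWER get broken).** Let $\mathcal D$ be log-concave and unbiased. Suppose that $\mathrm{Pow}(K)>0$ and $\mathrm{Pow}(L)\le\lambda\,\mathrm{Pow}(K)$, where $0<\lambda<1$. Let $q_\lambda\in(0,1/e)$ solve $\rho(1-q_\lambda)=\lambda$. Then $h_K(\mathbf r)>h_L(\mathbf r)$ with probability at least $q_\lambda$. No larger number can replace $q_\lambda$.

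Rules which cost 1%, 10%, and 50% of net POWER are thus broken by the optimal policies of at least 2.6%, 12%, and 27% of goals, respectively.

### 5.2 Each prior has its own critical majority

The threshold $1-1/e$ covers all log-concave priors at once. A particular prior may need less.

**Proposition 5.6 (Critical majority).** Let $\mathcal D$ be log-concave and unbiased, with rewards not almost surely equal across states. Let $\delta:=\inf\mathbb P(\mathbf x^\top\mathbf r\ge\mathbf y^\top\mathbf r)$, where the infimum is over all options $\mathbf x,\mathbf y$. Then $1/e\le\delta\le1/2$, and:

1. If $\mathbb P(h_L\ge h_K)\ge1-\delta+\eta$ with $\eta>0$, then $\mathrm{Pow}(L)\ge\eta^2\,\mathrm{Pow}(K)$.
2. If $0\le p<1-\delta$, then some sets of options have $\mathbb P(h_L\ge h_K)>p$ and $\mathrm{Pow}(L)=0<\mathrm{Pow}(K)$.

If the prior is symmetric about its mean, then $\delta=\frac12$. For the uniform prior on $[0,1]^{\mathcal S}$, a simple majority is therefore exactly where the guarantee begins.

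**Proposition 5.7 (Gaussian priors).** For Gaussian priors with any covariance, theorem 5.2 holds for all $p>\frac12$, with $\rho_{1/2}$ in place of $\rho$. For $c=0$ and $\frac12<p<1$, the resulting bound on $\mathrm{Pow}(K)/\mathrm{Pow}(L)-1$ is within a factor of two of the best bound valid for all unbiased Gaussian priors.

### 5.3 The bound survives on the orbits of evenly spread reward functions

Turner et al. also count over the permutations of a single reward function. The uniform distribution on such an orbit is unbiased, but it is discrete and so not log-concave. Appendix B shows that theorem 5.2 fails for some orbits. The failure is controlled by a quantity which does not depend on the environment.

**Definition 5.8 (Distance from log-concavity).** Let $\mathbf r$ be a non-constant reward function on $n$ states, with average entry $\bar r$. Let $\mathrm{dev}(\mathbf r):=\frac1n\sum_i|r_i-\bar r|$, and let $\mathbf r^\uparrow$ list the entries in increasing order. Define
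$$\varepsilon(\mathbf r):=\inf_{\mathcal D}\frac{\mathbb E_{\mathbf R\sim\mathcal D}\|\mathbf R^\uparrow-\mathbf r^\uparrow\|_\infty}{\mathrm{dev}(\mathbf r)},$$
where $\mathcal D$ ranges over permutation-invariant log-concave priors.

**Theorem 5.9 (Agreement within an orbit certifies power).** Take the uniform prior on the orbit of a non-constant $\mathbf r$. For all sets of options $L,K$, with $p:=\mathbb P(h_L\ge h_K)$,
$$\mathrm{Pow}(L)\ge\Big(\rho(p)-22\sqrt{\varepsilon(\mathbf r)}\Big)\,\mathrm{Pow}(K).$$
If the entries of $\mathbf r$ are evenly spaced, then $\varepsilon(\mathbf r)=O(n^{-1/2})$. More generally, $\varepsilon(\mathbf r)\to0$ along any sequence of reward functions with values in $[0,1]$ whose empirical distributions converge to the uniform distribution.

The error term is small only when the state space is very large.

### 5.4 Rare temptations can be deterred exponentially fast

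Let $L$ be the allowed options and $K$ the forbidden ones. A designer might penalize the forbidden options. A union bound suggests that the required penalty grows with their number. Below the threshold $1/e$, their number does not matter.

**Theorem 5.10 (Penalties amplify compliance).** Let $\mathcal D$ be log-concave, and possibly biased. Let $q:=\mathbb P(h_K>h_L)$. For $\mathbf x\in K$, define its *average shortfall* $\Delta_{\mathbf x}:=\mathbb E[h_L(\mathbf r)-\mathbf x^\top\mathbf r]$. If $q<1/e$, then every $\Delta_{\mathbf x}\ge0$, and for all $\beta>0$,
$$\mathbb P\big(\exists\,\mathbf x\in K:\ \mathbf x^\top\mathbf r-\beta\Delta_{\mathbf x}>h_L(\mathbf r)\big)\ \le\ q\,(eq)^\beta.$$
For each $q\in(0,1/e)$ and each $\beta>0$, finite MDPs approach equality.

For example, suppose that 1% of goals favor some forbidden option. Charging each such option twice its average shortfall brings this fraction below $10^{-5}$.

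### 5.5 How to apply these results elsewhere

Theorem 5.2 concerns arbitrary sets of options, and so it reaches beyond single actions in fully observable environments.

*Subgoals.* Let $\gamma=1$. Suppose that for a fraction $p$ of goals, some average-optimal policy travels from $s$ to $s'$ with probability one. For those goals $h_{K(s')}\ge h_{K(s)}$. Under an unbiased log-concave prior, it follows that $\mathrm{Pow}(s')\ge\rho(p)\,\mathrm{Pow}(s)$.

*Partial observability.* When $\gamma<1$, each history-dependent policy induces a normalized visit distribution over the finitely many hidden states. Take these as the options. One may also restrict to the policies which a given architecture can represent.

*Suboptimal agents.* Suppose that with probability $p>1-1/e$, a training procedure returns an option in $L$ whose value is within $\epsilon$ of $h_K$. Under an unbiased log-concave prior, taking $c=-\epsilon$ gives $\mathrm{Pow}(L)\ge\rho(p)\,\mathrm{Pow}(K)-\epsilon$.

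*Learned rewards.* Log-concavity survives conditioning on linear inequalities, and Bayesian updating on logistic comparisons between trajectories. The resulting posterior is usually biased. Theorem 5.10 and the last sentence of theorem 5.2 still apply to it.

## 6 Discussion

Lists of convergent instrumental goals are usually assembled one example at a time, and each example turns out to involve power. Under unbiased log-concave priors, this is forced. Any choice on which nearly all goals agree leaves the agent with nearly as much net POWER as it could have kept. The corresponding claim is false for the number of available options and for empowerment (appendix A), which gives a reason to measure power by POWER.

Our results do not say that such agreement occurs in any particular environment. Nor do they show that an agent which keeps its POWER takes any from humans.

**Future work.** We have not found the exact curve for Gaussian priors. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and write $p=\Phi(t)$ with $t>0$. We conjecture that the exact share is $t/(t\Phi(t)+\varphi(t))$. The example in the proof of proposition 5.7 shows that it can be no larger. Priors with several separated modes are not log-concave, and may describe trained agents better than ours do.

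**Societal impact.** Theorem 5.10 could help designers choose penalties. It extrapolates from common events to rare ones, and so it should not be treated as a safety guarantee unless log-concavity has been justified.

**Conclusion.** For unbiased log-concave priors, we determined the tradeoff between optimality probability and net POWER across all finite MDPs. A high ratio of POWER need not win a majority of goals. A large enough majority of goals always certifies POWER.

## References

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.

C. Borell. Convex set functions in $d$-space. *Periodica Mathematica Hungarica*, 6, 1975.

N. Bostrom. The superintelligent will. *Minds and Machines*, 22, 2012.

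A. Caplin and B. Nalebuff. Aggregation and social choice: A mean voter theorem. *Econometrica*, 59, 1991.

M. Fradelizi, D. Langharst, J. Liu, F. Marín Sola, and S. Tang. Grünbaum's inequality for Gaussian and convex probability measures. arXiv:2507.06759, 2025.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae*, 14, 1929.

V. Krakovna and J. Kramár. Power-seeking can be probable and predictive for trained agents. arXiv:2304.06528, 2023.

S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, 1994.

L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 4, 1993.

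L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

R. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128, 1997.

S. Omohundro. The basic AI drives. In *Artificial General Intelligence*, 2008.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

M. Puterman. *Markov Decision Processes*. Wiley, 1994.

R. Rado. An inequality. *Journal of the London Mathematical Society*, 27, 1952.

C. Salge, C. Glackin, and D. Polani. Empowerment: An introduction. In *Guided Self-Organization: Inception*, 2014.

C. Tarsney. Will artificial agents pursue power by default? arXiv:2506.06352, 2025.

D. Thorstad. Instrumental convergence and power-seeking. arXiv:2606.08832, 2026.

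A. M. Turner, L. Smith, R. Shah, A. Critch, and P. Tadepalli. Optimal policies tend to seek power. In *NeurIPS*, 2021. arXiv:1912.01683.

A. M. Turner and P. Tadepalli. Parametrically retargetable decision-makers tend to seek power. In *NeurIPS*, 2022. arXiv:2206.13477.

## Appendix A. Convergently instrumental actions can discard most options

Let $\gamma=1$, with independent exponential rewards of mean one. Action $a$ leads to a choice among $k$ terminal states. Action $a'$ leads to a choice among $M$ disjoint deterministic cycles of length $n$.

As $n\to\infty$ with $k$ and $M$ fixed, every cycle's average reward tends to one in probability. Therefore $a$ is optimal with probability tending to $1-(1-1/e)^k$. Yet $a$ leaves $k$ recurrent state distributions, while $a'$ leaves $M$. The empowerments [Salge et al., 2014] of the two successor states are $\log k$ and $\log M$. Taking $k$ large and then $M$ much larger shows that neither measure satisfies an analogue of corollary 5.3.

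## Appendix B. Some assumption on the prior is needed

Put reward one on a uniformly random state out of $n\geq 3$, and zero elsewhere. This is the uniform prior on an orbit. Let $L$ contain only the uniform distribution over states, and let $K$ consist of two distinct point masses. Then $h_L\ge h_K$ with probability $1-2/n$. However, $\mathrm{Pow}(L)=0$ and $\mathrm{Pow}(K)=1/n$.

## Appendix C. Theoretical results

We use the following published facts.

* **Log-concavity** [Prékopa, 1973; Borell, 1975]. A log-concave probability measure $\mu$ has finite moments, and its linear images are log-concave. If $A,B,Z$ are convex Borel sets, $\theta\in(0,1)$, and $Z\supseteq(1-\theta)A+\theta B$, then $\mu(Z)\ge\mu(A)^{1-\theta}\mu(B)^\theta$.
* **The KKM lemma** [Knaster et al., 1929]. Let $(F_i)_{i\in I}$ be closed subsets of the probability simplex on a finite set $I$. If each point $t$ lies in some $F_i$ with $t_i>0$, then $\bigcap_iF_i\neq\emptyset$.
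* **Gaussian medians** [Kwapień, 1994]. If $\mathbf r$ is Gaussian and $g$ is convex and integrable, then $\mathbb P(g(\mathbf r)\le\mathbb E g(\mathbf r))\ge\frac12$.
* **Majorization** [Rado, 1952]. Suppose that $\mathbf v,\mathbf u\in\mathbb R^n$ have equal sums, and that for every $k$, the $k$ largest entries of $\mathbf v$ sum to no more than those of $\mathbf u$. Then $\mathbf v$ is a convex combination of permutations of $\mathbf u$.
* **Empirical distributions** [Massart, 1990]. The empirical distribution function $F_n$ of $n$ independent draws from $F$ satisfies $\mathbb P(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$.

### C.1 A Brunn–Minkowski inequality for unions

In this subsection, $\mu$ is a log-concave probability measure on $\mathbb R^d$, and $f:\mathbb R^d\to\mathbb R$ is convex. These results do not involve MDPs and may be of independent interest.

**Theorem C.1 (Interpolating unions).** Let $\ell_1,\dots,\ell_n$ be affine, and let $u_i:=\ell_i-f$. For all $b,c\in\mathbb R^n$ and $\theta\in(0,1)$,
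$$\mu\Big(\bigcup_i\{u_i>(1-\theta)b_i+\theta c_i\}\Big)\ \ge\ \mu\Big(\bigcup_i\{u_i>b_i\}\Big)^{1-\theta}\Big(\min_i\mu\{u_i\ge c_i\}\Big)^{\theta}.$$

*Proof.* Work in the affine subspace on which $\mu$ has a density. If $\ell_i-\ell_j$ is constant there for some $i\ne j$, then one of $\{u_i>b_i\}$ and $\{u_j>b_j\}$ contains the other. Delete the index of the smaller set. This leaves the union on the right unchanged, does not decrease the minimum, and does not increase the left side.

We may therefore assume that every difference $u_i-u_j=\ell_i-\ell_j$ with $i\neq j$ is non-constant, so that its level sets are null. Write $S:=\mu(\bigcup_i\{u_i>b_i\})$ and $\kappa:=\min_i\mu\{u_i\ge c_i\}$. We may assume that both are positive.

*Step 1: split the union.* Let
$$E_i:=\{u_i>b_i\}\cap\{u_i-b_i>u_j-b_j\ \text{ for all }j\ne i\}.$$
These convex sets partition the union up to a null set. Let $I:=\{i\mid\mu(E_i)>0\}$ and $\alpha_i:=\mu(E_i)/S$, so that $\sum_{i\in I}\alpha_i=1$. For $w\in\mathbb R^I$, define the pairwise disjoint convex cells
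$$V_i(w):=\{\ell_i+w_i>\ell_j+w_j\ \text{ for all }j\in I\setminus\{i\}\},\qquad i\in I.$$
Restricting $b$ to $I$, we have $E_i\subseteq V_i(-b)$.

*Step 2: define candidate partners.* For $t$ in the probability simplex on $I$, let
$$C_i(t):=\{u_i\ge c_i\}\cap\{t_ie^{u_i-c_i}>t_je^{u_j-c_j}\ \text{ for all }j\in I\setminus\{i\}\}.$$
This set is empty when $t_i=0$.

Fix $t$. The largest of the numbers $t_ie^{u_i-c_i}$ is positive, and ties between positive terms occur on a null set. Thus at almost every point the maximizing index is unique, and it is unchanged by small enough changes in $t$. By dominated convergence, $\mu(C_i(t))$ is continuous in $t$.

We claim that
$$\sum_{i\in I}\mu(C_i(t))\ge\kappa\quad\text{for every }t.\tag{1}$$
Choose $j$ with $t_j$ largest. Consider a point at which $u_j\ge c_j$ and the maximizing index $i$ is unique. There,
$$t_ie^{u_i-c_i}\ge t_je^{u_j-c_j}\ge t_j\ge t_i>0.$$
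Hence $u_i\ge c_i$, and the point lies in $C_i(t)$. The sets $C_i(t)$ therefore cover almost all of $\{u_j\ge c_j\}$, which proves (1).

*Step 3: balance the partners.* The sets $F_i:=\{t\mid\mu(C_i(t))\ge\kappa\alpha_i\}$ are closed. For any $t$, equation (1) gives
$$\sum_{i:\,t_i>0}\mu(C_i(t))\ge\kappa\ge\sum_{i:\,t_i>0}\kappa\alpha_i.$$
So $t\in F_i$ for some $i$ with $t_i>0$. By the KKM lemma, there is one $t$ such that $\mu(C_i(t))\ge\kappa\alpha_i>0$ for all $i\in I$. All of its coordinates must be positive. With $w_i:=\log t_i-c_i$, we have
$$C_i(t)=V_i(w)\cap\{u_i\ge c_i\},$$
which is convex.

*Step 4: interpolate.* For $i\in I$, let
$$Z_i:=V_i\big({-(1-\theta)b}+\theta w\big)\cap\{u_i>(1-\theta)b_i+\theta c_i\}.$$
Since the $\ell_j$ are affine and $u_i$ is concave, $Z_i\supseteq(1-\theta)E_i+\theta C_i(t)$. Log-concavity gives
$$\mu(Z_i)\ge(S\alpha_i)^{1-\theta}(\kappa\alpha_i)^\theta=\alpha_iS^{1-\theta}\kappa^\theta.$$
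The $Z_i$ are disjoint, because they lie in different cells for the same weight vector. All of them lie in the union on the left side of the theorem. Summing over $i\in I$ completes the proof. ∎

**Lemma C.2 (Rare gains are small).** Let $K\subseteq\mathbb R^d$ be bounded and non-empty, let $\mathbf x\mapsto\Delta_{\mathbf x}$ be continuous on $K$, and let $\mathbf r\sim\mu$. Suppose that
$$\mathbb P\big(\mathbf x^\top\mathbf r-f(\mathbf r)\ge-\Delta_{\mathbf x}\big)\ge\kappa\ \text{ for all }\mathbf x\in K,\qquad q:=\mathbb P(h_K>f)<\kappa.$$

1. Every $\Delta_{\mathbf x}\ge0$, and for all $\beta>0$,
$$\mathbb P\big(\exists\,\mathbf x\in K:\mathbf x^\top\mathbf r-f(\mathbf r)>\beta\Delta_{\mathbf x}\big)\le q\,(q/\kappa)^\beta.$$
2. If $\Delta_{\mathbf x}=\Delta$ for all $\mathbf x$, then
$$\mathbb E(h_K-f)_+\le \frac{q\Delta}{\log(\kappa/q)},$$
where the right side is zero when $q=0$.

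*Proof.* Item 1. If some $\Delta_{\mathbf x}<0$, then $q\ge\kappa$, which is a contradiction.

Take finitely many $\mathbf x_i\in K$, and let $S$ be the probability of the event in item 1 restricted to them. Apply theorem C.1 with
$$\ell_i(\mathbf r):=\mathbf x_i^\top\mathbf r,\qquad b_i:=\beta\Delta_{\mathbf x_i},\qquad c_i:=-\Delta_{\mathbf x_i},\qquad\theta:=\frac{\beta}{1+\beta}.$$
Then $(1-\theta)b_i+\theta c_i=0$, and so $q\ge S^{1/(1+\beta)}\kappa^{\beta/(1+\beta)}$. This rearranges to $S\le q(q/\kappa)^\beta$.

By continuity and the strict inequality, the event in item 1 is unchanged when $K$ is replaced by a countable dense subset. Exhausting that subset by finite sets proves the bound.

Item 2. Item 1 gives $\mathbb P(h_K-f>\beta\Delta)\le q(q/\kappa)^\beta$. If $\Delta=0$, this forces $q=0$. If $q=0$, the claim is immediate. Otherwise,
$$\mathbb E(h_K-f)_+=\Delta\int_0^\infty\mathbb P(h_K-f>\beta\Delta)\,d\beta\le\frac{q\Delta}{\log(\kappa/q)}.\qquad∎$$

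The next lemma is a standard form of Grünbaum's inequality. We include its proof for completeness.

**Lemma C.3 (Convex functions are often below their mean).** If $g:\mathbb R^d\to\mathbb R$ is convex and $\mu$-integrable, then $\mathbb P(g\le\mathbb Eg)\ge1/e$.

*Proof.* Let $F(t):=\mathbb P(g\le t)$. Applying log-concavity to the sublevel sets of $g$ shows that $\log F$ is concave on the interval $\{F>0\}$. This interval contains $g$ almost surely. Any distribution function satisfies $\mathbb P(F(g)\le v)\le v$ for $v\in[0,1]$. Jensen's inequality now gives
$$\log F(\mathbb Eg)\ge\mathbb E\log F(g)\ge\int_0^1\log v\,dv=-1.\qquad∎$$

### C.2 Agreement certifies power

**Proof of lemma 4.3.** Let $\gamma<1$. Some policy is optimal at all states simultaneously [Puterman, 1994], and so $h_{K(s,a)}(\mathbf r)=(1-\gamma)\,\mathbb E_{s'\sim T(s,a)}[V^*_{\mathbf r}(s',\gamma)]$. The Bellman equation then reads
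$$h_{K(s,a)}(\mathbf r)=\mathbb E_{s'\sim T(s,a)}\big[(1-\gamma)r_{s'}+\gamma\,h_{K(s')}(\mathbf r)\big].$$
Since $\Pi$ is finite, this identity passes to the limit $\gamma=1$. Take expectations over $\mathbf r$ and subtract $m$. ∎

**Proof of theorem 5.2.** In both cases of the theorem, $\mathbb E[\mathbf x^\top\mathbf r]\ge m$ for all $\mathbf x\in K$. Let $f:=h_L-c$ and $\Delta:=\mathbb Ef-m=\mathrm{Pow}(L)-c$.

For $\mathbf x\in K$, the function $f(\mathbf r)-\mathbf x^\top\mathbf r$ is convex and has mean at most $\Delta$. By lemma C.3, it is at most $\Delta$ with probability at least $1/e$. Furthermore, $q:=\mathbb P(h_K>f)=1-p<1/e$. Applying lemma C.2 with $\kappa=1/e$,
$$\mathrm{Pow}(K)\le\Delta+\mathbb E(h_K-f)_+\le\Delta\Big(1+\frac{q}{\log\frac1{eq}}\Big)=\frac{\Delta}{\rho(p)}.\qquad∎$$

**Proof of corollary 5.3.** If $p\le1-1/e$, both claims follow from the non-negativity of net POWER. Otherwise, apply theorem 5.2 with $c:=0$ and $L:=K(s,a)$. Take $K:=K(s)$ for item 1 and $K:=K(s,a')$ for item 2. Then use lemma 4.3. ∎

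**Proof of proposition 5.6.** Lemma C.3, applied to $(\mathbf y-\mathbf x)^\top\mathbf r$, gives $\delta\ge1/e$. Some difference $r_s-r_{s'}$ has mean zero but is not almost surely zero. It is therefore non-constant on the subspace carrying $\mathcal D$, and it vanishes with probability zero. One of its two signs has probability at most $\frac12$, so $\delta\le\frac12$.

Item 1. Let $w:=\mathrm{Pow}(L)$ and fix $\mathbf y\in L$. The function $h_L(\mathbf r)-\mathbf y^\top\mathbf r$ is non-negative with mean $w$. By Markov's inequality, it exceeds $2w/\eta$ with probability at most $\eta/2$. For every $\mathbf x\in K$, it follows that
$$\mathbb P\big(\mathbf x^\top\mathbf r-h_L(\mathbf r)\ge-2w/\eta\big)\ge\kappa:=\delta-\eta/2.$$
By assumption, $q:=\mathbb P(h_K>h_L)\le\delta-\eta$. In particular, $\eta\le\frac12$. If $q=0$, then $\mathrm{Pow}(K)\le w$ and we are done. Otherwise $\log(\kappa/q)\ge1-q/\kappa\ge\eta/(2\kappa)$, and lemma C.2 gives
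$$\mathrm{Pow}(K)\le w+\frac{4q\kappa}{\eta^2}\,w.$$
Finally, $4q\kappa\le(1-2\eta)(1-\eta)\le1-\eta^2$, so $\mathrm{Pow}(K)\le w/\eta^2$.

Item 2. Choose options with $\mathbb P(\mathbf x^\top\mathbf r\ge\mathbf y^\top\mathbf r)<1-p$. Let $L:=\{\mathbf y\}$ and $K:=\{\mathbf x,\mathbf y\}$. Then $\mathbb P(h_L\ge h_K)>p$ and $\mathrm{Pow}(L)=0$. The variable $(\mathbf x-\mathbf y)^\top\mathbf r$ has mean zero and is negative with positive probability. Hence $\mathrm{Pow}(K)=\mathbb E\big((\mathbf x-\mathbf y)^\top\mathbf r\big)_+>0$. ∎

### C.3 Environments which approach the bounds

Let rewards be independent, and either all exponential with mean one or all standard Gaussian. Write $Z_s:=r_s-m$. In the exponential case,
$$\mathbb P(Z_s>z)=\mathbb E(Z_s-z)_+=e^{-1-z}\qquad\text{for }z\ge-1.\tag{2}$$
In the constructions below, any unused actions duplicate the listed ones.

**Lemma C.4 (Regions of nearly constant value).** Fix $\gamma\in(0,1]$ and $y\ge0$. There are finite MDPs with initial distributions $\nu_N$ such that $\max_\pi(\mathbf x^{\pi,\nu_N})^\top\mathbf r-m$ is atomless and converges to $y$ in $L^2$ as $N\to\infty$.

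*Proof.* Let $M_k$ be the expected maximum of $k$ independent copies of $Z_s$. Since $M_k\to\infty$, we can choose $k\ge2$ and $\alpha\in[0,1]$ with $\gamma\alpha M_k=y$.

Let $\nu_N$ be uniform on $N$ rooms. Each of the first $\lfloor\alpha N\rfloor$ rooms offers a choice of $k$ terminal states of its own. Each remaining room leads to one terminal state of its own. The quantity in question is
$$\frac1N\sum_{\text{rooms }i}\Big[(1-\gamma)Z_i+\gamma\max_{\text{exits }j\text{ of }i}Z_j\Big].$$
Its summands are independent and atomless, with bounded variances. Its mean tends to $y$. ∎

We call this construction a *region of height $y$*. To *enter* the region is to transition according to $\nu_N$. Different regions use disjoint states.

**Proof of theorem 5.4.** Corollary 5.3 gives $\lambda\ge\rho(p)$. Action $a'$ is at least as good as $a$ with probability at least $1-p$, and so also $1/\lambda\ge\rho(1-p)$. By continuity of $\rho$, these conditions define a relatively closed set.

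Conversely, let $(p,\lambda)$ satisfy both conditions, and first suppose that $\lambda<1$. Use exponential rewards. Set
$$q:=1-p,\qquad z:=\log\tfrac1q-1>-1,\qquad\sigma:=\tfrac\gamma2,\qquad y:=\frac{\sigma q\lambda}{1-\lambda},\qquad b:=y-\sigma z.$$
Then $b\ge0$. This is clear if $z\le0$. If $z>0$, it is equivalent to $\lambda\ge z/(z+q)=\rho(p)$.

Fix $\tau\in(0,y)$. At $s$, action $a$ enters a region of height $y$. Action $a'$ leads to one of $N$ junction states, uniformly at random. All junctions offer the same two actions:

* Enter a region of height $(y-\tau)/\gamma$.
* With probability $\frac12$, move to a terminal state $\varnothing$. Otherwise, enter a region of height $2b/\gamma$.

The average of $Z_j$ over the junctions $j$ tends to zero in $L^2$. Therefore, in $L^2$,
$$h_{K(s,a)}-m\to y,\qquad h_{K(s,a')}-m\to\max(y-\tau,\ b+\sigma Z_\varnothing).$$
These limits are equal with probability zero. By (2), the probability that $a$ is at least as good as $a'$ tends to $\mathbb P(Z_\varnothing<z)=p$.

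By lemma 4.3, the ratio of net POWERs tends to $y/\mathbb E\max(y-\tau,b+\sigma Z_\varnothing)$. As $\tau\to0$, equation (2) shows that this tends to $y/(y+\sigma q)=\lambda$.

The two actions lead to disjoint sets of states. Their values are independent, and the value of $a$ is atomless, so they almost surely do not tie. For $\lambda>1$, we can therefore construct $(1-p,1/\lambda)$ and exchange the actions. Finally, since $\rho(p)<1$, the pair $(p,1)$ is a limit of admissible pairs with $\lambda<1$. ∎

The remaining examples generalize the case study. In the *stop-or-go environment of height $z>0$*, the action `stop` leads from $\star$ to $\varnothing$, and `go` enters a region of height $z$. Let $L:=K(\star,\texttt{go})$. As $N\to\infty$,
$$\mathbb P(h_{K(\star)}>h_L)\to\mathbb P(Z_\varnothing>z),\qquad\mathrm{Pow}(L)\to z,\qquad\mathrm{Pow}(\star)\to z+\mathbb E(Z_\varnothing-z)_+.\tag{3}$$

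**Proof of corollary 5.5.** Let $p:=\mathbb P(h_L\ge h_K)$. Theorem 5.2 implies $\rho(p)\le\lambda$, and hence $1-p\ge q_\lambda$.

For sharpness, take any $q\in(q_\lambda,1/e)$. Use exponential rewards in the stop-or-go environment of height $\log\frac1q-1$, with $K:=K(\star)$. By (2) and (3), the ratio of net POWERs tends to $\rho(1-q)<\lambda$, while $\mathbb P(h_K>h_L)\to q$. Now let $q\downarrow q_\lambda$. ∎

**Proof of theorem 5.10.** The map $\mathbf x\mapsto\Delta_{\mathbf x}$ is affine. By lemma C.3, the hypotheses of lemma C.2 hold with $f:=h_L$ and $\kappa:=1/e$. Item 1 of that lemma gives the non-negativity and the bound.

For sharpness, use exponential rewards in the stop-or-go environment of height $z:=\log\frac1q-1$, and forbid only the option after `stop`. The unpenalized probability tends to $q$, and the average shortfall tends to $z$. The penalized probability tends to
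$$\mathbb P\big(Z_\varnothing>(1+\beta)z\big)=e^{-1-(1+\beta)z}=q(eq)^\beta.\qquad∎$$

**Proof of proposition 5.7.** In the proof of theorem 5.2, replace lemma C.3 by Kwapień's inequality and take $\kappa:=\frac12$. This proves the first claim. With $q:=1-p$ and $c=0$, it bounds $\mathrm{Pow}(K)/\mathrm{Pow}(L)-1$ by $q/\log\frac1{2q}$.

Let $Z$ be standard normal, and choose $t>0$ with $\mathbb P(Z>t)=q$. Let $\xi(v):=\mathbb E[Z-v\mid Z>v]$. By (3), the stop-or-go environment of height $t$ with Gaussian rewards has $\mathrm{Pow}(\star)/\mathrm{Pow}(L)-1\to q\,\xi(t)/t$. It remains to show that $t/\xi(t)\le2\log\frac1{2q}$.

The function $\xi$ is non-increasing, because the normal tail is log-concave. Integration by parts gives the first equality in
$$1-t\xi(t)=\mathbb E[(Z-t)^2\mid Z>t]=2\int_t^\infty\frac{\mathbb P(Z>v)}{q}\,\xi(v)\,dv\le2\xi(t)^2.$$
The normal hazard rate at $v$ equals $v+\xi(v)$. Therefore
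$$2\log\frac1{2q}=2\int_0^t\big(v+\xi(v)\big)\,dv\ge t\big(t+2\xi(t)\big)\ge\frac t{\xi(t)}.\qquad∎$$

### C.4 From priors to orbits

Throughout, $\phi$ is a uniformly random permutation of the $n$ states, and $\phi\cdot\mathbf v$ is the permuted vector.

**Lemma C.5 (Small perturbations are small in every environment).** Let $\mathbf u\neq\mathbf 0$ and $\mathbf v$ each have entries summing to zero. Let $\omega:=\max_iv_i-\min_iv_i$. For every set of options $K$,
$$\mathbb E\,h_K(\phi\cdot\mathbf v)\le\frac{2\omega}{\mathrm{dev}(\mathbf u)}\ \mathbb E\,h_K(\phi\cdot\mathbf u).$$

*Proof.* Let $0<k<n$. The sum of the $k$ largest entries of $\mathbf v$ equals $k(n-k)/n$ times the difference between their average and the average of the other entries. This sum is therefore at most $\omega\min(k,n-k)$.

The sum of the $k$ largest entries of $\mathbf u$ is concave in $k$. It vanishes at $k=0$ and $k=n$, and its maximum is $n\,\mathrm{dev}(\mathbf u)/2$. It is therefore at least $\min(k,n-k)\,\mathrm{dev}(\mathbf u)/2$.

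By Rado's theorem, $\mathbf v$ is a convex combination of permutations of $\frac{2\omega}{\mathrm{dev}(\mathbf u)}\mathbf u$. The claim follows because $h_K$ is convex and positively homogeneous. ∎

**Proof of theorem 5.9.** We may assume that the coefficient $\rho(p)-22\sqrt{\varepsilon(\mathbf r)}$ is positive. Replacing $K$ by $K\cup L$ preserves $p$ and does not decrease $\mathrm{Pow}(K)$, so we may also assume $L\subseteq K$. Write $W:=\mathrm{Pow}(K)$ and $w:=\mathrm{Pow}(L)$.

Fix $\zeta$ with $4\varepsilon(\mathbf r)<\zeta<1$. Choose a permutation-invariant log-concave $\mathbf R$, independent of $\phi$, such that $4\,\mathbb E\|\mathbf R^\uparrow-\mathbf r^\uparrow\|_\infty\le\zeta\,\mathrm{dev}(\mathbf r)$. Let $\mathbf u$ and $\mathbf U$ be $\mathbf r^\uparrow$ and $\mathbf R^\uparrow$ with their own average entries subtracted. Define
$$X:=\phi\cdot\mathbf u,\qquad Y:=\phi\cdot\mathbf U.$$
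Options sum to one, and so $\mathbb Eh_K(X)=W$, $\mathbb Eh_L(X)=w$, and $\mathbb P(h_L(X)\ge h_K(X))=p$. By permutation invariance, $Y$ is distributed as $\mathbf R$ minus its average entry. Hence $Y$ is log-concave with mean zero.

Apply lemma C.5 to $\mathbf v:=\pm(\mathbf U-\mathbf u)$, conditionally on $\mathbf R$. Here $\omega\le2\|\mathbf R^\uparrow-\mathbf r^\uparrow\|_\infty$, and so
$$\mathbb E\,h_K\big(\pm(Y-X)\big)\le\zeta W.$$
Since $h_K$ and $h_L$ are subadditive and $h_L\le h_K$, it follows that
$$\mathbb Eh_K(Y)\ge(1-\zeta)W,\qquad\mathbb Eh_L(Y)\le w+\zeta W.\tag{4}$$

Whenever $h_L(X)\ge h_K(X)$, subadditivity also gives
$$h_K(Y)-h_L(Y)\le h_K(Y-X)+h_K(X-Y).$$
The right side is non-negative, with mean at most $2\zeta W$. For $\eta\in(0,1)$, Markov's inequality shows that $h_L(Y)\ge h_K(Y)-2\zeta W/\eta$ with probability at least $p-\eta$. Therefore
$$\mathbb Eh_L(Y)\ge\rho(p-\eta)\,\mathbb Eh_K(Y)-2\zeta W/\eta.$$
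This follows from theorem 5.2 if $p-\eta>1-1/e$, and from $\mathbb Eh_L(Y)\ge0$ otherwise. Combining it with (4) yields
$$w\ge\big(\rho(p-\eta)-4\zeta/\eta\big)W.\tag{5}$$

The function $\rho$ is $e^2$-Lipschitz. Indeed, at the point $1-e^{-1-z}$ with $z>0$, its derivative is $(1+z)/(z+e^{-1-z})^2$, and
$$z+e^{-1-z}\ge z+\frac{1-z}e\ge\frac{1+z}e.$$
Taking $\eta:=2\sqrt\zeta/e$ in (5) thus gives $w\ge(\rho(p)-4e\sqrt\zeta)W$. Let $\zeta\downarrow4\varepsilon(\mathbf r)$ and note that $8e<22$.

For the last two claims, let $\mathbf R$ be uniform on $[0,1]^n$, and let $\mathbf g:=(\frac1n,\frac2n,\dots,1)$. For any $\mathbf v\in[0,1]^n$, the distance $\|\mathbf v^\uparrow-\mathbf g\|_\infty$ is at most the supremum distance between the empirical distribution function of $\mathbf v$ and the uniform one. Integrating Massart's inequality gives $\mathbb E\|\mathbf R^\uparrow-\mathbf g\|_\infty\le\sqrt{\pi/(2n)}$. Since $\mathrm{dev}(\mathbf g)\to\frac14$, we obtain $\varepsilon(\mathbf g)=O(n^{-1/2})$. Permutations and positive affine changes of reward leave $\varepsilon$ unchanged, which covers all evenly spaced rewards.

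Finally, suppose that the empirical distributions of $\mathbf r\in[0,1]^n$ converge to the uniform distribution. Then $n\to\infty$, and the distribution functions converge uniformly because the limit is continuous. Hence $\|\mathbf r^\uparrow-\mathbf g\|_\infty\to0$ and $\mathrm{dev}(\mathbf r)\to\frac14$. The triangle inequality gives $\varepsilon(\mathbf r)\to0$. ∎
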